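# Exact Efficiency over Randomization Schemes in Locally Private Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact local asymptotic minimax squared error of a locally private trial when the randomization scheme is optimized together with the release rules. The trial has finitely many arms and outcomes, a smooth positive parametric outcome law, a scalar target, fixed allocation proportions and a fixed privacy budget. Each subject privatizes the assignment–outcome pair once, in sequence, and the assignments may have any joint law.

The answer depends on how much entropy the design gives up relative to independent assignment. For every entropy budget, the optimal variance is the reciprocal of a finite-dimensional saddle value. A private pilot followed by a design with coded, hidden strata attains it and gives asymptotically valid Wald intervals. At zero budget, complete randomization within a bounded number of groups is optimal.

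In a balanced two-arm binary trial, complete randomization with a one-bit release is as efficient as publishing the assignments. It can reduce the optimal variance under independent assignment by a factor approaching 16/7. For unbalanced binary trials we find the exact entropy budget at which public-assignment efficiency becomes attainable. The converse also gives a single-letter formula for the largest Fisher information in finite-alphabet estimation with one compressed terminal.

## 1 Introduction

This paper asks how a trial should be randomized when each subject's assignment and outcome reach the analyst only through a locally private release. Our starting point is a manuscript, cited as the source paper, that finds the efficiency bound for a binary trial with independently assigned treatments. Without privacy, independence costs nothing: at fixed allocation proportions, dependence among the assignments does not lower the efficiency bound. We show that this fails under joint local privacy. We then find the bound that replaces it, in every smooth positive model with finitely many arms and outcomes.

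Dependence matters for two reasons. An analyst who cannot see the assignments cannot adjust for chance imbalance, so balance imposed by the design removes variance that no estimator could remove. Dependence also lets some subjects' releases carry information about other subjects' assignments. We measure dependence by the *entropy deficit* $\Delta$, the entropy per subject that the design gives up relative to independent assignment. Complete randomization has limiting deficit zero, and public assignment has the largest possible deficit.

Theorem 1 is a finite-sample reduction. For any design and sequential protocol, the Fisher information of the transcript is at most $n$ times that of a one-subject scheme with two stratum labels. The release rule may use the first label, and the estimator may use both. The deficit equals an explicit information cost of this scheme.

Theorem 2 optimizes over schemes and obtains the exact local minimax constant $V_\Delta$. Theorem 3 attains it uniformly on compact parameter sets. The first label is announced. The second is a codeword that the analyst recovers only after all releases have arrived.

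The binary trial has explicit answers. With balanced allocation, complete randomization makes protection of the assignment free at every pair of interior arm means, with no pilot (Theorem 4). At privacy budget $\log 7$ and a 5% event rate in both arms, the best procedure under independent assignment needs about 1.84 times as many subjects. With unbalanced allocation, public-assignment efficiency is attainable exactly when the deficit reaches an explicit conditional entropy (Theorem 5).

The reduction does not use privacy. Theorem 6 applies it to the classical problem of estimation when one of two correlated samples must be compressed.

We next review earlier work, set up the model, and state the bound, the attaining procedure and the two applications. Auxiliary lemmas are in Section 9, and the main proofs are in the appendix.

## 2 Related work

The closest result is the source paper [Theorems 1–3]. For two arms, binary outcomes and independent assignments, it expresses the efficiency bound as a nuisance-profiled staircase program and attains it with a private pilot. It builds on the efficiency theory of Steinberger [2024], the staircase channels of Kairouz et al. [2016] and the private experiments of Ohnishi and Awan [2025]. We reuse its staircase refinement, profiling step, van Trees prior and sign release. Related information bounds and efficiency results appear in Barnes et al. [2020], Duchi and Ruan [2024], Amorino and Gloter [2025] and Kormos and van der Vaart [2026]. Those results concern independent records.

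For observed assignments, Armstrong [2022] shows that stratified and adaptive designs do not improve on the bound of Hahn [1998] with optimized assignment probabilities. Li and Simchi-Levi [2026] give a related characterization through average propensities. Entropy has been used to measure the randomness of a trial design at least since Klotz [1978].

Our coding step is the quantize-and-bin construction of Wyner and Ziv [1976]. Estimation from compressed data was developed by Zhang and Berger [1988], Ahlswede and Burnashev [1990] and Han and Amari [1995], and is surveyed by Han and Amari [1998]. Two ideas come from that literature: sending empirical frequencies at zero rate, and projecting the score onto the observable statistics [see also Amari, 1989].

The bound of Ahlswede and Burnashev involves a limit of optimizations over blocks of growing length. Hadar et al. [2019] prove sharp bounds for correlations near zero. We know of no earlier single-letter converse for general finite families. Our auxiliary variable, made of past outputs and future inputs, is familiar from Csiszár and Körner [1978] and Gel'fand and Pinsker [1980]. The new step is that the same variable controls Fisher information through a martingale decomposition.

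## 3 Trial model and private releases

Entropies $H$ and mutual informations $I$ are in nats. We write $\operatorname{osc}f=\max f-\min f$.

### 3.1 Data generation

Subject $i$ receives an arm $W_i\in\mathcal W$ and has an outcome $Y_i\in\mathcal Y$. Given the assignments drawn so far and everything concerning earlier subjects, $Y_i$ has law $P_\theta(\cdot\mid W_i)$. This holds when potential outcomes are i.i.d. and independent of the randomization.

**Assumption 1 (Smooth finite model).** The sets $\mathcal W$ and $\mathcal Y$ are finite, and the allocation $p$ is a strictly positive law on $\mathcal W$. The set $\Theta\subseteq\mathbb R^d$ is open. The map $\theta\mapsto(P_\theta(y\mid w))_{w,y}$ is injective and twice continuously differentiable, with positive entries and a Jacobian of rank $d$. The target $\tau(\theta)$ is twice continuously differentiable, with gradient $c(\theta)\ne0$.

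The score is $s_\theta(w,y)=\nabla_\theta\log P_\theta(y\mid w)$. It has mean zero given $w$.

### 3.2 Randomization and releases

**Definition 1 (Design).** The subjects are divided into consecutive batches of nonrandom sizes. At the start of each batch, a public announcement and the batch's assignments are drawn jointly. Their law is arbitrary and may depend on the public history, but on nothing else.

A single batch allows every joint law of $(W_1,\dots,W_n)$, including complete randomization, permuted blocks and biased coins. Several batches allow pilots and response-adaptive assignment. Let $A_i$ be the list of announcements and releases that precede subject $i$'s release $Z_i$. The transcript $T$ lists all announcements and releases. These take values in standard Borel spaces.

**Assumption 2 (Sequential local privacy).** Subject $i$ releases $Z_i\sim Q_i(\cdot\mid W_i,Y_i,A_i)$. For a fixed $\varepsilon>0$,
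$$Q_i(E\mid x,a)\le e^\varepsilon Q_i(E\mid x',a)$$
for all events $E$, histories $a$ and records $x,x'\in\mathcal X=\mathcal W\times\mathcal Y$.

**Definition 2 (Entropy deficit).** The average allocation and the deficit are
$$p_n=\frac1n\sum_i\operatorname{Law}_\theta(W_i),\qquad \Delta_n=H(p)-\frac1n\sum_{\text{batches }[j,k]}H_\theta(W_j,\dots,W_k\mid A_j).$$
For $\Delta\ge0$, the class $\mathfrak P_\Delta$ contains all sequences of designs, private release rules and estimators $\hat\tau_n(T)$ with $p_n\to p$ and $\limsup_n\Delta_n\le\Delta$, uniformly in $\theta$.

Independent assignment has deficit $0$. Complete randomization has deficit $O(n^{-1}\log n)$. Matched pairs have deficit $\frac12\log2$, and public assignment has deficit $H(p)$.

## 4 Exact efficiency bound and finite optimization

### 4.1 Stratum information and one-subject schemes

**Definition 3 (Stratum information).** Given a law $\pi$ on $\mathcal W$ and a channel $Q$, let $(W,Y,Z)$ have law $\pi(w)P_\theta(y\mid w)Q(dz\mid w,y)$. Let $\mathcal M$ be the closure in $L^2$ of the functions $\phi(Z)-E[\phi(Z)\mid W]$. The matrix $K_\theta(\pi,Q)$ is the Gram matrix of the projections of the coordinates of $s_\theta$ onto $\mathcal M$. Equivalently,
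$$v^\top K_\theta(\pi,Q)v=\sup_\phi\Big\{2E[\phi(Z)\,v^\top s_\theta]-E\operatorname{Var}(\phi(Z)\mid W)\Big\}.\tag{1}$$

Replacing the last term by $\operatorname{Var}\phi(Z)$ gives the ordinary Fisher information of $Z$, so $K_\theta$ dominates that matrix. The conditional variance is the relevant one when the arm counts in a stratum are known.

**Definition 4 (Scheme).** A scheme $\sigma$ consists of a law for $(A,B,W)$, with finite-valued labels $A$ and $B$, and one channel $Q_a$ for each value of $A$. Given $(A,B,W)$, draw $Y\sim P_\theta(\cdot\mid W)$ and $Z\sim Q_A(\cdot\mid W,Y)$. With $\pi_{ab}=\operatorname{Law}(W\mid A=a,B=b)$, the information and cost of the scheme are
$$J_\theta(\sigma)=E\,K_\theta(\pi_{AB},Q_A),\qquad C_\theta(\sigma)=I(A;W)+I(B;W\mid A,Z).$$
The scheme is *private* if every $Q_a$ is $\varepsilon$-locally private.

Since $B$ and $Z$ are independent given $(A,W)$,
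$$C_\theta(\sigma)=H(W)-H(W\mid A,B)-I(B;Z\mid A).\tag{2}$$

**Theorem 1 (Reduction to one subject).** Under Assumption 1, fix $n$, $\theta$, a design and sequential release rules, private or not. Let $I_n(\theta)$ be the Fisher information matrix of $T$. There is a scheme $\sigma$, whose channels are among the $Q_i(\cdot\mid\cdot,a)$, such that
$$W\sim p_n,\qquad C_\theta(\sigma)=\Delta_n+H(p_n)-H(p),\qquad I_n(\theta)\preceq nJ_\theta(\sigma).$$

### 4.2 The efficiency frontier

**Definition 5 (Optimized variance).** Set
$$\frac1{V_\Delta(\theta)}=\max_\sigma\ \inf_{v:\ c(\theta)^\top v=1}v^\top J_\theta(\sigma)v,\tag{3}$$
where $\sigma$ ranges over private schemes with $W\sim p$ and $C_\theta(\sigma)\le\Delta$.

By Lemma 2, the maximum is positive and is attained with staircase channels and at most $|\mathcal W|+d(d+1)/2+1$ values of each label. Thus (3) is a finite-dimensional program.

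**Theorem 2 (Local minimax efficiency over designs).** Under Assumptions 1 and 2, for every $\theta_0\in\Theta$ and $\Delta\ge0$,
$$\min_{\mathfrak P_\Delta}\ \sup_{r>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le r/\sqrt n}nE_\theta\big(\hat\tau_n-\tau(\theta)\big)^2=V_\Delta(\theta_0).$$
When $\Delta=0$, the maximum in (3) is attained with $B$ constant and $A$ independent of $W$.

At zero deficit, therefore, knowing the arm counts within a few groups is all that can help. No other restriction of $o(n)$ entropy, and no other $o(n)$-bit announcement, lowers the bound further.

## 5 Private-pilot estimation and Wald inference

The procedure takes a compact set $\mathcal K\subset\Theta$ and finitely many open balls, with centers $\theta_k$, that cover it. Each ball has a private scheme $\sigma_k$ with finite outputs and tolerances $\gamma,\zeta>0$. The proof of Theorem 3 chooses these inputs.

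**Algorithm 1 (Coded stratified randomization).**

1. *Pilot.* Assign the first $m=\lceil n^{2/3}\rceil$ subjects independently from $p$, and release their records by randomized response on $\mathcal X$. Invert the frequencies to estimate the record law. Let $\tilde\theta\in\mathcal K$ give the nearest model law. Select the first ball containing $\tilde\theta$, and put $N=n-m$. Under its $(\theta_k,\sigma_k)$, define
$$I_1=I(B;W\mid A),\qquad I_2=I(B;Z\mid A),\qquad \iota(a,b,z)=\log\frac{P(z\mid a,b)}{P(z\mid a)}.$$
2. *Randomize.* Draw $N$ i.i.d. pairs $(a_i,W_i)$ from the law of $(A,W)$. Draw $\lceil e^{N(I_1+\gamma)}\rceil$ codewords, with $i$th entries drawn independently from $\operatorname{Law}(B\mid A=a_i)$. Hash each codeword index independently and uniformly into $\lceil e^{N(I_1-I_2+4\gamma)}\rceil$ bins. Let $(b_i)$ be the first codeword for which the empirical table of $(a_i,b_i,W_i)$ is within $\zeta$, in total variation, of the law of $(A,B,W)$. If there is none, use the first codeword.
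3. *Announce and release.* Publish $(a_i)$, the codebook, the hash, the selected codeword's bin and the empirical table. Subject $i$ then releases through $Q_{a_i}$.
4. *Decode.* Let $(\hat b_i)$ be the unique codeword in the announced bin with $\sum_i\iota(a_i,\hat b_i,Z_i)\ge N(I_2-2\gamma)$.
5. *Estimate.* Let $\hat\sigma$ be $\sigma_k$ with the empirical table as the law of $(A,B,W)$. Put $\hat v=J_{\tilde\theta}(\hat\sigma)^{-1}c(\tilde\theta)$. In each occupied stratum, let $\phi(a,b,\cdot)$ be the mean-zero maximizer in (1) at $(\tilde\theta,\hat v)$, and set $\phi=0$ elsewhere. Report
$$\hat\tau=\tau(\tilde\theta)+\frac1N\sum_i\phi(a_i,\hat b_i,Z_i),\qquad \hat V=c(\tilde\theta)^\top\hat v.$$
If the table is not within $\zeta$, or decoding is not unique, report $\tau(\tilde\theta)$ and $\hat V=1$.

Drawing the announcement first, and then the assignments from their conditional law, presents Steps 2 and 3 as a restricted randomization.

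**Theorem 3 (Uniform attainment).** Under Assumptions 1 and 2, fix $\Delta\ge0$ and a compact $\mathcal K\subset\Theta$. The inputs of Algorithm 1 can be chosen, depending on $n$, so that the procedure belongs to $\mathfrak P_\Delta$ and
$$\limsup_n\sup_{\theta\in\mathcal K}\big\{nE_\theta(\hat\tau-\tau(\theta))^2-V_\Delta(\theta)\big\}\le0.$$
The distribution function of $\sqrt{n/\hat V}\,(\hat\tau-\tau(\theta))$ converges to the standard normal one, uniformly on $\mathcal K$. For $\Delta=0$, the code can be omitted and the main sample completely randomized within a bounded number of fixed groups.

## 6 Variance comparison in the binary trial

Let $\mathcal W=\mathcal Y=\{0,1\}$, with arm means $\theta=(\mu_0,\mu_1)\in(0,1)^2$ and $\tau=\mu_1-\mu_0$. Write $p_w$ for the allocation to arm $w$, and put $\rho=\tanh(\varepsilon/2)$. Let $V_{\rm iid}$ be the source paper's bound for independent assignment with no announcement. Define
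$$V_{\rm pub}=\sum_{w=0}^1\frac{1-\rho^2(2\mu_w-1)^2}{4\rho^2p_w}.$$
This is the variance obtained when assignments are public and outcomes are released by randomized response. The proofs show that $V_\Delta\ge V_{\rm pub}$ for every $\Delta$.

**Theorem 4 (Balanced allocation).** Suppose $p_0=p_1=1/2$.

(a) For every $\theta$ and $\Delta\ge0$,
$$V_\Delta=V_{\rm pub}=\rho^{-2}-\tau^2-(\mu_0+\mu_1-1)^2.$$
For even $n$, use complete randomization and let $Z_i\in\{-1,1\}$ be randomized response applied to $(2W_i-1)(2Y_i-1)$. Then $\bar Z/\rho$ is unbiased with variance exactly $V_{\rm pub}/n$.

(b) $V_{\rm iid}>V_0$ if and only if $\mu_0+\mu_1\ne1$.

(c) If $\varepsilon=\log7$ and $\mu_0=\mu_1=\mu$, then $V_{\rm iid}=16/9$ and $V_0=16/9-(1-2\mu)^2$. Their ratio tends to $16/7$ as $\mu\to0$.

The gain does not require an exactly known arm count. Keep independent assignments, and let the randomizer publish $\sum_i(2W_i-1)$ with Laplace noise of scale $2n^{1/4}$. This adds $n^{-1/4}$ to each record's privacy loss. Let $\tilde\beta$ be a bounded, consistent pilot estimate of $\beta=\mu_0+\mu_1-1$. Subtract $\tilde\beta$ times the published average from $\bar Z/\rho$. Since $E[Z_i/\rho\mid W_i]=\tau+\beta(2W_i-1)$, the result is unbiased. Given the pilot, its variance times the main-sample size is $V_{\rm pub}+(\tilde\beta-\beta)^2+O(n^{-1/2})$.

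For unbalanced trials, let $W\sim p$ and let $Z^*$ be a bit with
$$P(Z^*=1\mid W=0)=\frac{1-\rho|2\mu_0-1|}2,\qquad P(Z^*=1\mid W=1)=\frac{1+\rho|2\mu_1-1|}2.$$

**Theorem 5 (Exact entropy threshold).** Suppose $p_0\ne p_1$.

(a) $V_\Delta=V_{\rm pub}$ if and only if $\Delta\ge H(W\mid Z^*)$.

(b) A private scheme with $W\sim p$ and $B$ constant attains $V_{\rm pub}$ only at cost $H(p)$. This exceeds $H(W\mid Z^*)$ unless $\mu_0=\mu_1=1/2$.

(c) $V_0\ge\{e^\varepsilon(e^\varepsilon-1)^2p_1^2\}^{-1}$. Hence $V_0/V_{\rm pub}\to\infty$ as $p_1\to0$ at fixed $\varepsilon$.

Part (b) shows that the hidden label cannot be dropped from (3). At the source paper's point $p_1=3/10$, $\mu_0=\mu_1=1/10$, $\varepsilon=\log3$, it found $V_{\rm iid}=3994/441\approx9.06$. There $V_{\rm pub}=4$. This value is reached at deficit about $0.541$, whereas $H(p)\approx0.611$.

## 7 Estimation with one compressed terminal

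Now let $(W_i,Y_i)$ be i.i.d. from a continuously differentiable family of strictly positive laws on a finite set $\mathcal W\times\mathcal Y$. Both marginals may depend on $\theta$. A helper sends $f_n(W_1,\dots,W_n)$, which takes at most $e^{nR}$ values. The statistician also sees $Y_1,\dots,Y_n$.

Let $I^W_\theta$ be the Fisher information of $W$. Compute $K_\theta$ from the conditional law of $Y$ given $W$, and let $\mathrm{Id}$ be the channel $Z=Y$.

**Theorem 6 (Single-letter Fisher information).** For every $\theta$, direction $v$ and rate $R>0$,
$$\lim_{n\to\infty}\frac1n\max_{f_n}v^\top I_\theta\big(f_n(W^n),Y^n\big)v=v^\top I_\theta^Wv+\max_B E\,v^\top K_\theta(\pi_B,\mathrm{Id})v.$$
Here $\pi_B=\operatorname{Law}(W\mid B)$. The last maximum is over variables $B$ that are independent of $Y$ given $W$, take at most $|\mathcal W|+2$ values, and satisfy $I(B;W\mid Y)\le R$.

## 8 Discussion, extensions, and limitations

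Under joint local privacy, the randomization scheme is part of the efficiency problem. At zero deficit the optimal scheme is a familiar one. In a balanced binary trial it also removes the need to adapt the channel to the arm means. At positive deficit, (3) gives the exact exchange between randomness of the design and precision.

### 8.1 Limitations and future work

Every release satisfies Assumption 2, but a design with positive deficit discloses additional information about the assignments. In the scheme that attains the threshold of Theorem 5, the analyst recovers all of them. The deficit is an average measure and is not a per-subject guarantee.

The results cover finite alphabets, squared error and one release per subject. Definition 1 excludes a randomizer that combines earlier hidden assignments with the releases, since such a party could run the analysis itself. The random codes are not computationally efficient. Theorem 6 is local, because the encoder may be tuned to $\theta$, and it does not cover compression at both terminals.

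## 9 Proofs and verification note

The three lemmas below support the main proofs. The proofs are conventional and have not been machine-checked.

### 9.1 Bounded corrections

**Lemma 1 (Bounded maximizer).** Suppose $Q$ has finitely many outputs and $P_\theta(z\mid w)\ge\kappa P_\theta(z\mid w')$ for all $z,w,w'$, where $\kappa>0$. Then (1) has a mean-zero maximizer with
$$|\phi|\le\kappa^{-1}\operatorname{osc}(v^\top s_\theta),\qquad E[\phi s_\theta]=K_\theta v,\qquad E\operatorname{Var}(\phi\mid W)=v^\top K_\theta v.$$
For fixed $\kappa$, the matrix $K_\theta(\pi,Q)$ is jointly continuous. Private channels satisfy the hypothesis with $\kappa=e^{-\varepsilon}$.

*Proof.* Write $h=v^\top s_\theta$. Let its projection onto $\mathcal M$ be $\phi(Z)-g(W)$, where $g=E[\phi\mid W]$ and $E\phi=0$. The two identities are the projection equations.

The residual is orthogonal to $\mathcal M$ and to all functions of $W$, and hence to all functions of $Z$. Thus $\phi=E[h+g\mid Z]$. The laws $P_\theta(\cdot\mid w)$ of $Z$ are within $1-\kappa$ of each other in total variation. Therefore
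$$\operatorname{osc}\phi\le\operatorname{osc}h+(1-\kappa)\operatorname{osc}\phi,$$
which gives the bound. Set $\phi=0$ on null outputs. Locally, (1) is now the maximum of a continuous function over a fixed compact box, so it is continuous. ∎

### 9.2 Finite reduction

For $S\subseteq\mathcal X$, put $u_S=1+(e^\varepsilon-1)1_S$. A *staircase channel* is $Q(S\mid x)=\alpha_Su_S(x)$, where $\alpha\ge0$ and $\sum_S\alpha_Su_S=1$. Let $\Sigma$ be the set of schemes with staircase channels and at most $L=|\mathcal W|+d(d+1)/2+1$ values of each label.

**Lemma 2 (Compact family of schemes).** The set $\Sigma$ is compact, and $J$ and $C$ are continuous on $\Theta\times\Sigma$. At any $\theta$, each private scheme can be replaced by one in $\Sigma$ with the same law of $W$, no smaller $J_\theta$ and no larger $C_\theta$. For staircase schemes, $J_\theta$ and $C_\theta$ can be preserved exactly. The maximum in (3) is attained and positive, and $V_\Delta$ is lower semicontinuous in $\theta$.

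*Proof.*

1. Compactness is clear. The cost is a combination of entropies on finite sets, so it is continuous. Continuity of $J$ follows from Lemma 1. At strata of zero probability, use that $K$ is locally bounded.

2. We refine each channel as in the source paper's Lemma 1. The vector of densities of a private channel at $z$ has the form $m(z)\{1+(e^\varepsilon-1)t(z)\}$, with $t(z)\in[0,1]^{\mathcal X}$. It equals $\sum_S\lambda_S(z)u_S$, where
$$\lambda_S=m\prod_{x\in S}t_x\prod_{x\notin S}(1-t_x).$$
So the channel is a post-processing of the staircase channel with weights $\alpha_S=\int\lambda_S$. Passing to this staircase channel does not decrease $I(B;Z\mid A)$, so by (2) it does not increase the cost. It does not decrease (1) either: replacing $\phi(Z)$ by $E[\phi(Z)\mid S]$ keeps the first term and does not increase the conditional variance.

3. Fix $a$. As $b$ varies, the vector
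$$\big(\pi_{ab},\ K_\theta(\pi_{ab},Q_a),\ H(Z\mid a,b)-H(\pi_{ab})\big)$$
lies in an affine space of dimension $L-1$. By Carathéodory's theorem, $L$ values of $b$ reproduce its mean. This preserves the law of $W$ given $a$, and hence $H(Z\mid a)$. It therefore preserves the contributions of $a$ to $J_\theta$ and to (2). Apply the same argument to these contributions as $a$ varies.

4. The infimum in (3) is upper semicontinuous in $(\theta,\sigma)$, and the constraints are closed. Compactness gives attainment and lower semicontinuity of $V_\Delta$. Randomized response on $\mathcal X$ with constant labels has cost zero. Its transition matrix is invertible, so its information is positive definite. ∎

### 9.3 Recovering the hidden strata

**Lemma 3 (Decoding).** Fix $\theta_k$, $\gamma>0$ and a scheme whose channels satisfy the hypothesis of Lemma 1. For all small enough $\zeta$, there are a neighborhood of $\theta_k$ and a constant $c_0>0$ with the following property. For large $N$ and every $\theta$ in that neighborhood, with probability at least $1-e^{-c_0N}$, the table in Algorithm 1 is within $\zeta$ and $\hat b=b$. The announcement $G$ satisfies
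$$I(W_1,\dots,W_N;G)\le N(C_{\theta_k}+4\gamma)+O(\log N).$$

*Proof.*

1. Given $(a_i)$, the codebook and hash are independent of the assignments. The labels $(a_i)$ carry $NI(A;W)$ nats about the assignments. The bin carries at most $N(I_1-I_2+4\gamma)+\log2$, and the table at most $O(\log N)$. Since $I_1-I_2=I(B;W\mid A,Z)$, the information bound follows.

2. Outside an event of exponentially small probability, the empirical law of $(a_i,W_i)$ is within any prescribed distance of its mean. For a small enough distance, the method of types [Csiszár and Körner, 2011, Chapter 2] shows that one codeword gives an acceptable table with probability at least $e^{-N(I_1+\gamma/2)}$. All codewords then fail with probability at most $\exp(-e^{N\gamma/2})$.

3. Condition on $(a_i,b_i,W_i)_i$ with an acceptable table. The variables $\iota(a_i,b_i,Z_i)$ are independent and bounded. For small $\zeta$ and $\theta$ near $\theta_k$, their means average at least $I_2-\gamma$. By Hoeffding's inequality, the selected codeword misses the threshold with exponentially small probability.

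4. The releases are independent of the codebook given $(a_i)$. Also $\sum_bP(b\mid a)e^{\iota(a,b,z)}=1$. By Markov's inequality, each codeword passes the threshold with probability at most $e^{-N(I_2-2\gamma)}$. The hash is independent of the codebook, the selected index and the releases. Thus another codeword in the announced bin passes with probability at most
$$2e^{N(I_1+\gamma)}\,e^{-N(I_2-2\gamma)}\,e^{-N(I_1-I_2+4\gamma)}=2e^{-N\gamma}.\qquad∎$$

# Appendices

## A Proofs of the main results

### Proof of Theorem 1

1. *The transcript score.* Fix $v$, and put $h_i=v^\top s_\theta(W_i,Y_i)$ and $S=\sum_ih_i$. The joint law of the records and transcript depends on $\theta$ only through $\prod_iP_\theta(y_i\mid w_i)$. The transcript score in direction $v$ is therefore $F=E[S\mid T]$, and
$$v^\top I_n(\theta)v=2E[FS]-E[F^2].\tag{4}$$

2. *A martingale decomposition.* Let $B_i$ list the assignments of the later subjects in $i$'s batch. Let $\mathcal F_i^-$ be generated by $A_i$ and all assignments in batches up to and including $i$'s. Let $\mathcal F_i$ be generated by $\mathcal F_i^-$ and $Z_i$. Then $\mathcal F_1^-\subseteq\mathcal F_1\subseteq\mathcal F_2^-\subseteq\cdots$. Hence the increments
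$$D_i=E[F\mid\mathcal F_i]-E[F\mid\mathcal F_i^-]$$
are orthogonal, and $\sum_iE D_i^2\le EF^2$.

   After $Z_i$ is released, the rest of the trial is generated from $(A_i,B_i,Z_i)$ and fresh randomness. Consequently
$$E[F\mid\mathcal F_i,Y_i]=E[F\mid\mathcal F_i]=\phi_i(A_i,B_i,Z_i)$$
for some function $\phi_i$, which does not involve $W_i$. Since $E[h_i\mid\mathcal F_i^-]=0$,
$$E[Fh_i]=E[\phi_ih_i]=E[D_ih_i].$$
Given $\mathcal F_i^-$, the law of $Z_i$ depends only on $(A_i,W_i)$. Thus
$$ED_i^2=E\operatorname{Var}(\phi_i\mid A_i,B_i,W_i).$$

3. *The information bound.* Put $\pi_i=\operatorname{Law}(W_i\mid A_i,B_i)$. Given $(A_i,B_i)$, the triple $(W_i,Y_i,Z_i)$ has the law in Definition 3, with $\pi=\pi_i$ and $Q=Q_i(\cdot\mid\cdot,A_i)$. By (4) and (1),
$$v^\top I_n(\theta)v\le\sum_i\big\{2E[\phi_ih_i]-ED_i^2\big\}\le\sum_iE\,v^\top K_\theta(\pi_i,Q_i)v.\tag{5}$$
The matrices on the right do not depend on $v$.

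4. *The entropy identity.* By the chain rule,
$$H(W_i,B_i\mid A_i)-H(B_i\mid A_i,Z_i)=H(W_i\mid A_i,B_i)+I(B_i;Z_i\mid A_i).$$
Inside a batch, $B_i=(W_{i+1},B_{i+1})$ and $A_{i+1}=(A_i,Z_i)$. For the last subject in a batch, $B_i$ is empty. The left side therefore telescopes within each batch, and
$$n\{H(p)-\Delta_n\}=\sum_i\big\{H(W_i\mid A_i,B_i)+I(B_i;Z_i\mid A_i)\big\}.\tag{6}$$

5. *Finite labels.* For each index $i$ and history $a$, list three quantities conditional on $A_i=a$: the law of $W_i$, the expected matrix in (5), and the summand in (6). This is a bounded measurable vector of finite dimension. Average it over uniform $i$ and over $A_i$. The average lies in the convex hull of the range, so it is a convex combination of the values at finitely many pairs $(i,a)$.

   Let $A$ select among these pairs with those weights. Given $A=(i,a)$, let $(B,W)$ have the law of $(B_i,W_i)$ given $A_i=a$, and use the channel $Q_i(\cdot\mid\cdot,a)$. Then $W\sim p_n$. Equation (5) gives the matrix bound, and (2) and (6) give the cost. ∎

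### Proof of Theorem 2

1. Let $\mathcal J$ be the set of matrices $J_{\theta_0}(\sigma)$ over feasible $\sigma\in\Sigma$. Mixing two feasible schemes with an independent coin, recorded in $A$, averages their informations and costs. By Lemma 2, $\mathcal J$ is convex and compact. Put $j(v)=\max_{J\in\mathcal J}v^\top Jv$. The form $v^\top Jv$ is linear in $J$ and convex in $v$, so the minimax theorem [Sion, 1958] gives
$$\inf_{c(\theta_0)^\top v=1}j(v)=1/V_\Delta(\theta_0).$$

2. Fix such a $v$, a radius $R>0$ and a procedure in $\mathfrak P_\Delta$. Put $\theta_t=\theta_0+tv/\sqrt n$. Then
$$\limsup_n\sup_{|t|\le R}n^{-1}v^\top I_n(\theta_t)v\le j(v).$$
To see this, take any sequence $t_n\in[-R,R]$. Theorem 1 and Lemma 2 bound the information at $\theta_{t_n}$ by that of a scheme in $\Sigma$. Every limit point of these schemes has $W\sim p$ and cost at most $\Delta$ at $\theta_0$. Continuity of $J$ gives the claim.

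3. The transcript density is a finite combination of products of the positive smooth functions $P_{\theta_t}(y\mid w)$. The van Trees inequality [Gill and Levit, 1995] therefore applies. Use the prior density $\frac{15}{16R}(1-t^2/R^2)^2$ on $[-R,R]$, whose information is $10/R^2$. Since $\sqrt n\,\partial_t\tau(\theta_t)\to1$ uniformly,
$$\liminf_n\sup_{|t|\le R}nE_{\theta_t}(\hat\tau_n-\tau(\theta_t))^2\ge\frac1{j(v)+10/R^2}.$$
Let $R\to\infty$ and optimize over $v$. This proves the lower bound. Theorem 3, with $\mathcal K$ a closed ball around $\theta_0$, gives equality.

4. Suppose a scheme in $\Sigma$ has cost zero. Then $A$ is independent of $W$, and
$$P(b\mid a,w)=P(b\mid a,w,z)=P(b\mid a,z)$$
for every possible output $z$ of $Q_a$. Privacy makes the set of possible outputs the same for all $w$. So $B$ is independent of $W$ given $A$. Every $\pi_{ab}$ then equals $p$, and $B$ can be deleted. ∎

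### Proof of Theorem 3

1. *Inputs.* Fix $\eta>0$ and put $\gamma=\eta/4$. At each $\theta'\in\mathcal K$, mix an optimal scheme with a small weight on randomized response. The mixture has cost at most $\Delta$ and positive definite information, and satisfies $c^\top J^{-1}c<V_\Delta(\theta')+\eta/2$.

   Choose $\zeta$, and then a radius $r$, so that the following hold on the closed ball of radius $2r$ about $\theta'$. The ball lies in $\Theta$ and Lemma 3 applies on it. For all $\theta,\tilde\theta$ in it and all tables within $\zeta$, the matrix $J_{\tilde\theta}(\hat\sigma)$ is uniformly positive definite and $\hat V\le V_\Delta(\theta)+\eta$. This is possible because $J$ is continuous and $V_\Delta$ is lower semicontinuous.

   Finitely many of the open balls of radius $r$ cover $\mathcal K$. They are the inputs of Algorithm 1. Constants below may depend on $\eta$, but not on $\theta\in\mathcal K$.

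2. *Design.* Every $W_i$ has law $p$, and every release is private. For every pilot history, Lemma 3 bounds the deficit by $\Delta+\eta+o(1)$.

3. *Pilot.* By injectivity, the rank condition and compactness, $\theta\in\mathcal K$ is a Lipschitz function of the record law. Hence $\|\tilde\theta-\theta\|$ is at most a constant times the error of the inverted frequencies. It follows that $E\|\tilde\theta-\theta\|^4=O(m^{-2})$. Also, except with probability exponentially small in $m$, $\theta$ lies in the doubled selected ball.

   By Lemma 1, $\phi$ and $\hat\tau$ are bounded. Failures of the pilot, the table or the decoder therefore contribute $o(1/n)$ to the risk. We may work with $b_i$ in place of $\hat b_i$.

4. *Risk.* Condition on the pilot and on $(a_i,b_i,W_i)_i$. The terms $\phi(a_i,b_i,Z_i)$ are independent. Their average has mean $M(\theta)$, the expectation of $\phi$ under $(\theta,\hat\sigma)$. By Lemma 1,
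$$M(\tilde\theta)=0,\qquad \nabla M(\tilde\theta)=J_{\tilde\theta}(\hat\sigma)\hat v=c(\tilde\theta).$$
Taylor's theorem gives a conditional bias of $O(\|\tilde\theta-\theta\|^2)$. The conditional variance is
$$N^{-1}E_{\theta,\hat\sigma}\operatorname{Var}(\phi\mid A,B,W)=N^{-1}\big\{\hat V+O(\|\tilde\theta-\theta\|)\big\}.$$
Since $n/m^2\to0$ and $n/N\to1$, the scaled risk is at most $V_\Delta(\theta)+\eta+o(1)$.

5. *Normality.* The matrix $J$ is bounded and $c$ is bounded away from zero, so $\hat V$ is bounded away from zero. The summands are bounded, and the bias is $o_P(n^{-1/2})$. The conditional Berry–Esseen inequality gives uniform convergence of the studentized error.

6. *Removing $\eta$.* For each integer $j$, take $\eta=1/j$. Choose increasing $n_j$ beyond which all the $o(1)$ terms above are at most $1/j$. Use the $j$th inputs when $n_j\le n<n_{j+1}$.

7. *Zero deficit.* By Step 4 of the preceding proof, we may take $B$ constant and $A$ independent of $W$. Fix group-by-arm counts $NP(a)p(w)+O(1)$ and permute the assignments uniformly within each of the at most $L+1$ groups. The allocation tends to $p$, and Stirling's formula gives deficit $O(n^{-1}\log n)$. Steps 3–6 are unchanged. ∎

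### Proofs of Theorems 4 and 5

1. *A common upper bound on information.* Put
$$m_w=\frac{1+\rho(2\mu_w-1)}2,\qquad i_w=\frac{\rho^2}{m_w(1-m_w)},\qquad D=\operatorname{diag}(p_0i_0,p_1i_1).$$
Then $c^\top D^{-1}c=V_{\rm pub}$ for $c=(-1,1)^\top$.

   Restrict a staircase channel to arm $w$. Each output favors $y=1$, favors $y=0$, or is flat. Normalization gives the first two kinds equal total weight. The restriction is therefore equivalent to randomized response with some probability $\lambda_w\le1$, and to an uninformative output otherwise. Since $\mathcal M\subseteq L^2(W,Z)$,
$$K_\theta(\pi,Q)\preceq\operatorname{diag}\big(\pi(w)\lambda_wi_w\big).$$
Thus $J_\theta(\sigma)\preceq D$ and $V_\Delta\ge V_{\rm pub}$.

2. *Conditions for equality.* If a staircase scheme attains $V_{\rm pub}$, then $v^\top Jv=v^\top Dv$ at $v=D^{-1}c$. Both coordinates of $v$ are nonzero. So $\lambda_w=1$ in $Q_a$ whenever $P(a,w)>0$. Moreover, in every stratum, $g(w,z)=E[v^\top s_\theta\mid w,z]$ must lie in $\mathcal M$. When $\lambda_w=1$, the functions $g(1,\cdot)$ and $g(0,\cdot)$ have the respective ranges
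$$\Big\{\frac{1-m_1}{\rho p_1},\ -\frac{m_1}{\rho p_1}\Big\},\qquad \Big\{\frac{m_0}{\rho p_0},\ -\frac{1-m_0}{\rho p_0}\Big\}.\tag{7}$$

3. *Theorem 4(a).* For the sign release, $E[Z_i/\rho\mid W_i=w]=(2w-1)(2\mu_w-1)$ and $(Z_i/\rho)^2=\rho^{-2}$. The releases are independent given the assignments. With $n/2$ subjects per arm, $\bar Z/\rho$ has mean $\tau$ and variance $V_{\rm pub}/n$. Theorem 2 gives $V_\Delta\le V_{\rm pub}$, and Step 1 gives the reverse inequality.

4. *Theorem 4(b).* By the source paper's Theorem 1, $1/V_{\rm iid}$ is the maximum over staircase channels of $\inf_{c^\top v=1}E(E[v^\top s_\theta\mid Z])^2$. If $V_{\rm iid}=V_{\rm pub}$, the argument of Step 2 makes $g$ a function of $z$ alone. Comparing the positive values in (7) gives $1-m_1=m_0$, that is, $\mu_0+\mu_1=1$. Conversely, under independent assignment the sign estimator has scaled variance $\rho^{-2}-\tau^2$. On that line this equals $V_{\rm pub}$.

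5. *Theorem 4(c).* Here $\rho=3/4$, so the sign release gives $V_{\rm iid}\le16/9$. For the reverse inequality, number the records $(0,0),(0,1),(1,0),(1,1)$ as $0,1,2,3$. In direction $v=(-\frac12,\frac12)^\top$, a staircase channel has ordinary information $\sum_S\alpha_Sf_S$, where
$$f_S=\frac94\cdot\frac{\{1_S(0)-1_S(1)-1_S(2)+1_S(3)\}^2}{1+6P(S)}.$$
Define nonnegative weights by
$$\xi_1=\xi_3=\frac16\Big\{\frac{9}{4(1+3\mu)}-\frac9{16}\Big\},\qquad \xi_0=\xi_2=\frac9{32}-\xi_1.$$
We check that $f_S\le u_S^\top\xi=\frac9{16}+6\sum_{x\in S}\xi_x$ for every $S$.

   - For $\{1\}$, $\{3\}$, $\{0,3\}$ and $\{1,2\}$ there is equality.
   - For $\{0\}$ and $\{2\}$ the claim reads $(1+3\mu)^{-1}+(4-3\mu)^{-1}\le5/4$. The left side is convex and equals $5/4$ at $\mu=0$ and $\mu=1$.
   - A three-point set has $P(S)\ge1/2$, so $f_S\le9/16$.
   - All other sets have $f_S=0$.

   Hence $\sum_S\alpha_Sf_S\le\sum_x\xi_x=9/16$, and $V_{\rm iid}\ge16/9$.

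6. *Theorem 5(a), sufficiency.* Take $A$ constant and $B=W$. Release randomized response of $Y$, flipped in each arm as needed to produce $Z^*$. This scheme is private, with $J=D$ and cost $H(W\mid Z^*)$.

7. *Theorem 5(a), necessity, and (b).* Suppose a scheme in $\Sigma$ attains $V_{\rm pub}$. If a stratum contained both arms, then $g\in\mathcal M$ would make $g(1,z)-g(0,z)$ constant in $z$. By (7), this forces $p_0=p_1$. So $W$ is a function of $(A,B)$, and
$$C_\theta(\sigma)=I(A;W)+H(W\mid A,Z)=H(p)-I(W;Z\mid A).$$
If $B$ is constant, then $A$ determines $W$ and the cost is $H(p)$. The reduction in Lemma 2 keeps $B$ constant, and $Z^*$ is independent of $W$ only when $\mu_0=\mu_1=1/2$. This proves (b).

   Now let $a$ be a label under which both arms occur. Since $\lambda_0=\lambda_1=1$, each active pattern has the form $\{(0,y),(1,y')\}$. Call its weight $\alpha_{yy'}$. Normalization gives $\alpha_{00}=\alpha_{11}$ and $\alpha_{01}=\alpha_{10}$. Thus $Q_a$ uses an independent, observed coin to choose between randomized response of $Y$ and of $W\oplus Y$.

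   Viewed as channels from $W$, one of these is $Z^*$ up to relabeling. The other has both success probabilities on the same side of $1/2$. After relabeling, it is obtained from $Z^*$ by keeping the probability farther from $1/2$ and moving the other toward it. That is a mixture of $Z^*$ with an independent bit, so it is no more informative. Mutual information is concave in the input law, and therefore $I(W;Z\mid A)\le I(W;Z^*)$. The cost is at least $H(W\mid Z^*)$.

8. *Theorem 5(c).* At cost zero, every stratum has allocation $p$. Privacy gives $E\operatorname{Var}(\phi\mid W)\ge e^{-\varepsilon}\operatorname{Var}\phi$. By (1), $v^\top Kv\le e^\varepsilon E(E[v^\top s_\theta\mid Z])^2$. For $v=(0,1)^\top$,
$$\big|E[v^\top s_\theta\mid Z=z]\big|=p_1\frac{|Q(z\mid1,1)-Q(z\mid1,0)|}{P(z)}\le p_1(e^\varepsilon-1).$$
This gives the bound on $V_0$. Finally, $V_{\rm pub}\le1/(4\rho^2p_0p_1)$. ∎

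### Proof of Theorem 6

1. *The single-letter maximum.* Positivity of the model makes Lemma 1 applicable to $\mathrm{Id}$. Apply Carathéodory's theorem to $\pi_B$, the objective and the rate. This bounds the alphabet of $B$ by $|\mathcal W|+2$, and continuity gives attainment.

2. *Upper bound.* The directional score is $S^W+S$, where $S^W$ is the score of $W^n$ and $S$ is the conditional score of $Y^n$. Let $F$ be its conditional expectation given $(f_n(W^n),Y^n)$.

   Repeat the proof of Theorem 1 with one batch, announcement $f_n(W^n)$ and $Z_i=Y_i$. The variable $F_0=E[F\mid W^n]$ is orthogonal to every $D_i$, and
$$2E[FS^W]-EF_0^2\le E(S^W)^2=n\,v^\top I^W_\theta v.$$
The information is therefore at most $n\{v^\top I^W_\theta v+v^\top J_\theta(\sigma)v\}$, for a scheme of cost $H(f_n(W^n))/n\le R$. Since $A$ and $Y$ are independent given $W$,
$$I(A,B;W\mid Y)\le I(A;W)+I(B;W\mid A,Y)\le R.$$
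So the pair $(A,B)$ is an admissible single label.

3. *Lower bound.* Mix a maximizing $B$ with a constant label so that $I(B;W\mid Y)<R$. The loss in the objective can be made arbitrarily small. Use Lemma 3 with $A$ constant, $Z=Y$ and small $\gamma$. For large $n$, the bin and the table together take at most $e^{nR}$ values.

   Let $\phi(b,\cdot)$ be the mean-zero maximizer in (1) for direction $v$ and the announced table $\hat\sigma$. Set
$$F=S^W+\sum_i\phi(\hat b_i,Y_i),$$
with the sum omitted if decoding is not unique. The statistician can compute $S^W$ from the table. Since $|F|=O(n)$, decoding errors have negligible effect. Given $W^n$ and the code, $\sum_i\phi(b_i,Y_i)$ has mean zero. Its variance and its covariance with $S$ both equal $n\,v^\top J_\theta(\hat\sigma)v$. Hence
$$2E[F(S^W+S)]-EF^2=n\,v^\top I_\theta^Wv+n\,E\,v^\top J_\theta(\hat\sigma)v+o(n).$$
For each fixed code, the corresponding left side is at most the directional Fisher information. Some deterministic code therefore achieves at least the right side. Let $n\to\infty$, and then let $\zeta$ and the mixing weight tend to zero. ∎

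## References

Source paper. Manuscript on the exact local asymptotic minimax bound for the average treatment effect in a locally private randomized binary trial. Author and title were not available.

R. Ahlswede and M. V. Burnashev (1990). On minimax estimation in the presence of side information about remote data. *Annals of Statistics* 18.

S. Amari (1989). Fisher information under restriction of Shannon information in multi-terminal situations. *Annals of the Institute of Statistical Mathematics* 41.

C. Amorino and A. Gloter (2025). Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.

T. B. Armstrong (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

L. P. Barnes, W.-N. Chen and A. Özgür (2020). Fisher information under local differential privacy. arXiv:2005.10783.

I. Csiszár and J. Körner (1978). Broadcast channels with confidential messages. *IEEE Transactions on Information Theory* 24.

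I. Csiszár and J. Körner (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press.

J. C. Duchi and F. Ruan (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Annals of Statistics* 52.

S. I. Gel'fand and M. S. Pinsker (1980). Coding for channel with random parameters. *Problems of Control and Information Theory* 9.

R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.

J. Hahn (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

T. S. Han and S. Amari (1995). Parameter estimation with multiterminal data compression. *IEEE Transactions on Information Theory* 41.

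T. S. Han and S. Amari (1998). Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory* 44.

P. Kairouz, S. Oh and P. Viswanath (2016). Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research* 17.

J. H. Klotz (1978). Maximum entropy constrained balance randomization for clinical trials. *Biometrics* 34.

M. Kormos and A. van der Vaart (2026). Private rate-double-robust inference. arXiv:2606.20427.

J. Li and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Y. Ohnishi and J. Awan (2025). Locally private causal inference for randomized experiments. *Journal of Machine Learning Research* 26.

M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

L. Steinberger (2024). Efficiency in local differential privacy. *Annals of Statistics* 52.

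A. D. Wyner and J. Ziv (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory* 22.

Z. Zhang and T. Berger (1988). Estimation via compressed information. *IEEE Transactions on Information Theory* 34.
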